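# Learning with the Smallest Constraint Language Can Require Quasi-Polynomially Many Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint acquisition builds a constraint network from labelled assignments. When the constraint language is unknown, Bessiere, Carbonnel and Himeur propose to return a consistent network minimizing $k+r^2$, where $k$ is the number of relations and $r$ their maximum arity. We show that on the unary network $x_i\neq i$, this rule can need $n^{(1-o(1))\ln n/\ln\ln n}$ random examples to predict noticeably better than a coin. The exponent is optimal for unary networks with at most $n+1$ values, provided that negative examples take at least $\ln n$ distinct values and scopes may repeat variables. The same lower bound holds for recovering $n$-Queens exactly, however the examples are chosen. We also determine which fixed monotone preference orders on $(k,r)$ learn all networks of bounded arity from polynomially many examples.

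## 1 Introduction

Writing a constraint model takes expertise, and constraint acquisition aims to replace that expertise with data. A user supplies solutions and non-solutions, and the system infers a network. Since examples are costly, a basic question about any such system is how many it needs.

Most systems are told which relations to look for. CONACQ selects constraints from a given set of candidates [Bessiere *et al.*, 2017]. MODELSEEKER draws them from a catalog [Beldiceanu and Simonis, 2012]. With a fixed finite language, any consistent network generalizes from polynomially many examples [Blumer *et al.*, 1987]. Bessiere *et al.* [2023] remove the need for a given language. They fix a preference order on pairs $(k,r)$, namely increasing $k+r^2$, and stop at the first pair for which a consistent network exists. They prove that testing a pair is NP-complete. In their experiments, large languages are difficult to learn.

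In this paper we show that this difficulty survives unlimited computing time and any change to the tie-breaking rules. Let $\Lambda=\ln n/\ln\ln n$, where $n$ is the number of variables. We first prove that the method can need $n^{(1-o(1))\Lambda}$ examples to learn the network $x_i\ne i$. It needs $n^{\Omega(\Lambda)}$ even when positive examples are uniform solutions and negative examples alter one value of a solution. Conversely, $n^{(s+o(1))\Lambda}$ examples suffice for targets of fixed arity $s$ with at most $n+1$ values, if negative examples take at least $\ln n$ distinct values and scopes may repeat variables.

We then classify the fixed monotone preference orders. An order is polynomial on targets of bounded arity exactly when, for each arity $s$, it prefers any number of relations of arity $s$ to one relation of some sufficiently large arity. No order that can be enumerated bottom-up has this property. Finally, we show that recovering $n$-Queens exactly takes $n^{(1-o(1))\Lambda}$ examples, even if a teacher selects them. No complexity assumption is used.

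Several lines of work are close to ours. Kearns *et al.* [1997] show limitations of penalty-based model selection in general. Ten Cate [2026] treats fitting and learning over fixed Boolean constraint languages. Balafas *et al.* [2025] correct overfitted constraints by asking queries, and Bessiere *et al.* [2025] extend language-free acquisition with compact representations. To our knowledge, none of them bounds the number of examples needed by language minimization. Our main technical step is to show that a language of small size and arity cannot even approximate $x_i\neq i$. A counting argument cannot show this, because two binary relations already have more parameters than the target.

Section 2 gives definitions and two probabilistic tools. Section 3 states the main theorem and reduces it to two approximation bounds, which Section 4 proves. Section 5 treats other preference orders and $n$-Queens, and Section 6 concludes.

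## 2 Background

### 2.1 Constraint Programming

Let $X=\{x_1,\dots,x_n\}$ be a set of variables and $D$ a finite domain. A *constraint* $\langle R,S\rangle$ consists of a relation $R\subseteq D^r$ and a *scope* $S\in X^r$. An assignment $\phi:X\to D$ *violates* it if $\phi[S]\notin R$. A *network* is a set of constraints. It *accepts* the assignments that violate none of them, called its *solutions*, and *rejects* the others. Two networks are *equivalent* if they have the same solutions.

For positive integers $k$ and $r$, a *$(k,r)$-network* uses at most $k$ distinct relations, each of arity at most $r$. Scopes may repeat variables, as in the MAX-SAT model of [Bessiere *et al.*, 2023]. All our lower bounds also hold if repetition is forbidden.

A *cell* is an element of $X\times D$. We identify a total or partial assignment with its set of cells.

### 2.2 Constraint Acquisition

A *training set* $E$ consists of positive examples $E^+$ and negative examples $E^-$. A network is *consistent* with $E$ if it accepts the former and rejects the latter.

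**Definition 1** (Source). *A source for a target network is a pair of distributions, one on its solutions and one on its non-solutions. An $m$-sample consists of $m$ independent examples from each. The accuracy of a network is the average of its probabilities of accepting a positive example and of rejecting a negative one. The source is diverse if a negative example takes at least $\ln n$ distinct values, except with probability at most $e^{-\sqrt n}$.*

A network with error rates $\alpha$ and $\beta$ on the two distributions is consistent with an $m$-sample with probability at most $e^{-(\alpha+\beta)m}$. This gives the usual Occam bound [Blumer *et al.*, 1987]. In a class with $Q$ inequivalent networks, all those consistent with the sample have accuracy at least $1-1/n$, except with probability at most

$$Q\,e^{-2m/n}.\tag{1}$$

Throughout, $n$ is sufficiently large, and *with high probability* means with probability $1-o(1)$ as $n\to\infty$.

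### 2.3 Random Sets

A *$p$-random set* contains each cell independently with probability $p$. Sets $(G_j)$ *cover* a sequence of cells $(\omega_j)$ if $\omega_j\in G_j$ for every index $j$ of the sequence. Our first tool is a form of the clutter percolation argument of McDiarmid [1980].

**Lemma 1.** *Let $\Omega_1,\dots,\Omega_t$ be disjoint finite sets. Let $\mathcal F$ be a family of subsets of their union, each with at most one element in each $\Omega_j$. Let $Y_j\subseteq\Omega_j$ be independent random sets, and likewise $Y'_j\subseteq\Omega_j$. Suppose that for all $j$ and all $B\subseteq\Omega_j$,*

$$\Pr[Y_j\text{ meets }B]\le\Pr[Y'_j\text{ meets }B]+\delta .$$

*Then the probability that $\bigcup Y_j$ contains a member of $\mathcal F$ exceeds the corresponding probability for $\bigcup Y'_j$ by at most $t\delta$.*

*Proof.* Replace $Y_j$ by $Y'_j$ one index at a time. Given the other $t-1$ sets, either the event already holds, or it holds exactly when the $j$th set meets a certain $B$. Each replacement loses at most $\delta$. $\square$

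The second tool is a standard second moment bound. We write $\omega_Y$ for the restriction of a sequence to the indices in $Y$.

**Lemma 2.** *Let $\nu$ be a distribution on sequences of cells indexed by $I$, with $\nu(\omega_Y=y)\le\prod_{j\in Y}q_j$ for all $Y\subseteq I$ and all $y$. Independent $p_j$-random sets $G_j$ cover a sequence in the support of $\nu$ with probability at least $\prod_{j\in I}(1+q_j/p_j)^{-1}$.*

*Proof.* Let $V$ be the $\nu$-measure of the covered sequences, divided by $\prod_j p_j$. Then $\mathbb E V=1$ and

$$\mathbb EV^2=\sum_{\omega,\omega'}\nu(\omega)\nu(\omega')\prod_{j:\,\omega_j=\omega'_j}\frac1{p_j}\le\sum_{Y\subseteq I}\prod_{j\in Y}\frac{q_j}{p_j}.$$

By Cauchy–Schwarz, $\Pr[V>0]\ge1/\mathbb EV^2$. $\square$

## 3 Language Minimization

**Definition 2** (MINLANG). *Given a training set, MINLANG returns a consistent $(k,r)$-network with $k+r^2$ minimum.*

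Our statements hold for every way of breaking ties, so they apply to the method of [Bessiere *et al.*, 2023].

Let $T_n$ be the network with domain $\{0,\dots,n\}$ and constraints $x_i\ne i$ for $1\le i\le n$. Put $\lambda=\lceil\log_2(n+2)\rceil$, and note that $\lambda^\Lambda$ and $(3\lambda)^\Lambda$ are both $n^{1+o(1)}$. Write $\phi^i$ for $\phi$ with $x_i$ reset to $i$.

Under the distribution $\mu_\theta$, each variable independently takes each nonzero value with probability $\theta/n$, and is $0$ otherwise. We use two sources for $T_n$. In both, $i$ is uniform in $\{1,\dots,n\}$.

- In the *standard source*, a positive example is a uniform solution. A negative example is $\phi^i$ for a uniform solution $\phi$.
- In the *sparse source*, a positive example is drawn from $\mu_{\lambda^{-2}}$ conditioned on being a solution. A negative example is $\phi^i$ with $\phi\sim\mu_{\lambda^{-11}}$.

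Both sources are diverse. To see this, expose the variables of $\phi\sim\mu_\theta$ in turn. Until $n/2$ nonzero values have appeared, each variable brings a new one with probability at least $\theta/2$. By Chernoff's bound, $\phi$ takes at least $\theta n/4$ values except with probability $e^{-\theta n/16}$. The uniform distribution is $\mu_{n/(n+1)}$. Allowing for one altered value and for conditioning on an event of constant probability, we get in both cases

$$\Pr\big[\text{a negative example takes fewer than }2\lfloor n/\lambda^{12}\rfloor\text{ values}\big]\le e^{-\sqrt n}.\tag{2}$$

**Theorem 1.** *Fix $0<\varepsilon<1$ and $s\ge1$. With high probability, the network returned by MINLANG on an $m$-sample has accuracy*

*(a) $1-o(1)$, for any target of arity at most $s$ with $|D|\le n+1$, any diverse source, and $m=\lceil n^{(s+\varepsilon)\Lambda}\rceil$;*

*(b) at most $1/2+o(1)$, for $T_n$, the sparse source, and $m\le n^{(1-\varepsilon)\Lambda}$;*

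*(c) at most $1/2+o(1)$, for $T_n$, the standard source, and $m\le n^{\Lambda/23}$.*

By contrast, (1) shows that every consistent unary network has accuracy $1-o(1)$ with high probability when $m=n^4$.

The proof compares two ways of fitting a sample with one relation. The first encodes the target.

**Lemma 3.** *Let $N$ be a $(k,s)$-network and let $b^h\ge k$. Some $(1,s+b+h)$-network accepts every solution of $N$ and rejects every non-solution that takes at least $b$ distinct values.*

*Proof.* Pad the relations $R_1,\dots,R_k$ to arity $s$, and give them distinct codes $c_1,\dots,c_k\in\{1,\dots,b\}^h$. For a sequence $z$ of length $b$, let $z\circ c=(z_{c(1)},\dots,z_{c(h)})$.

Let $R$ forbid exactly the tuples $(t,z,z\circ c_u)$ in which $t\notin R_u$ and $z\in D^b$ has distinct entries. For each constraint $\langle R_u,S\rangle$ of $N$ and each $y\in X^b$, impose $R$ on $(S,y,y\circ c_u)$.

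When $z$ has distinct entries, $z$ and $z\circ c$ determine $c$. Hence $\phi$ violates this constraint exactly when $\phi[S]\notin R_u$ and $\phi[y]$ has distinct entries. $\square$

The second way memorizes the sample.

**Lemma 4.** *Let $|D|\le n+1$ and let $E$ be consistent with a network of arity at most $s$. Suppose that every negative example takes at least $2b$ distinct values, that $s+h\le b$, and that*

$$(b^2/n)^h\ge6\,|E^+|\,n^{s+2}.$$

*Then $E$ is consistent with a $(1,s+h)$-network whose scopes repeat no variable.*

*Proof.* Let $\ell=\lceil2n^2(n/b)^h\rceil$. For each set $S$ of $s$ variables, listed in increasing order, draw $\ell$ uniform sequences $y$ of $h$ distinct variables outside $S$. All draws are independent. The scopes are the sequences $(S,y)$, and $R$ consists of all projections of positive examples on these scopes. The network accepts $E^+$, and $|R|\le|E^+|n^s\ell\le b^h/2$.

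Fix a negative example $\phi$. It differs from every positive example on some common set $S$ of $s$ variables. Thus $\phi[S,y]$ can enter $R$ only through a scope drawn for another set. Condition on those other scopes, which contribute at most $b^h/2$ tuples.

There are at least $(2b-s-h)^h\ge b^h$ sequences $y$ with pairwise different tuples $\phi[y]$. So each draw for $S$ rejects $\phi$ with probability at least $(b/n)^h/2$. All $\ell$ draws fail with probability at most $e^{-n^2}$. Since there are fewer than $e^{n^2}$ assignments, some outcome rejects all of $E^-$. $\square$

In particular, if $s$ is fixed, $b=n^{1-o(1)}$ and $|E^+|\le n^t$ with $t\le\Lambda$, then one relation suffices at arity

$$\rho=(1+o(1))\,t+O(1).\tag{3}$$

MINLANG need not return this memorizing network, so we must show that every network of no greater cost is also inaccurate. The following two bounds are proved in Section 4.

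**Proposition 1.** *On the sparse source, every $(k,r)$-network with $k(3\lambda)^r\le n/\lambda^{11}$ has accuracy at most $1/2+1/\lambda$.*

**Proposition 2.** *Let $N$ be a $(k,r)$-network over $\{0,\dots,n\}$. For a uniform assignment $\phi$ and an independent uniform index $i$,*

$$\Pr[N\text{ accepts }\phi\text{ and rejects }\phi^i]\le k\lambda^{11r}/\sqrt n .$$

*Proof of Theorem 1.* If a $(1,\rho)$-network is consistent with the sample, then the output has $r\le\rho$ and $k\le\rho^2$.

(a) Combining constraints on the same variables, we may assume that the target has at most $n^s$ relations. Apply Lemma 3 with $b=\lceil\ln n/(\ln\ln n)^2\rceil$ and $h=\lceil s\ln n/\ln b\rceil$. The resulting network has arity $\rho=(s+o(1))\Lambda$. By diversity, it is consistent with the sample with high probability.

A relation and its scopes are described by $O((n+1)^\rho)$ bits. So there are at most $\exp(n^{(s+o(1))\Lambda})$ networks with $k\le\rho^2$ and $r\le\rho$, and (1) applies.

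(b) By (2) and (3), with high probability we can take $\rho=(1-\varepsilon+o(1))\Lambda$. The output then has $k(3\lambda)^r\le n^{1-\varepsilon+o(1)}$, and Proposition 1 applies.

(c) Similarly, the output has $k\lambda^{11r}\le n^{11/23+o(1)}=o(\sqrt n)$. Its accuracy exceeds $1/2$ by at most half the probability that it accepts $\phi$ and rejects $\phi^i$, where $\phi$ is a uniform solution. A uniform assignment is a solution with probability at least $1/e$, so this excess is $o(1)$ by Proposition 2. $\square$

## 4 Bounding the Accuracy of Small Languages

In this section $D=\{0,\dots,n\}$ and $d=n+1$. We assume $r<\lambda$, since otherwise Proposition 1 is vacuous and Proposition 2 is trivial.

### 4.1 Proof Overview

A tuple forbidden on one scope is forbidden on every scope of the same relation. We show that this forces a small language to reject many solutions.

Suppose that $\phi(x_i)=i$ and that $\phi$ violates a constraint $\langle R,S\rangle$. Let $y_1,\dots,y_a$ be the distinct variables of $S$ other than $x_i$, in order of first occurrence. The *witness* of this violation is

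$$\omega=(\omega_0,\dots,\omega_a)=\big((x_i,i),(y_1,\phi(y_1)),\dots,(y_a,\phi(y_a))\big).$$

Its *type* consists of $R$ and a labelling of the positions of $S$. A position is labelled $0$ if it holds $x_i$, and $j$ if it holds $y_j$.

The *mix* of two sequences $\omega,\omega'$ of equal length takes its variables from $\omega$ and its values from $\omega'$. Suppose they are witnesses of the same type, arising from $(\phi,S)$ and $(\phi',S')$. Then every assignment $\psi$ containing their mix is rejected, because

$$\psi[S]=\phi'[S']\notin R.\tag{4}$$

We must therefore show that if random assignments contain many witnesses, they also contain a mix. This would be easy for a *box* $U\times V$, with $U\subseteq X$ and $V\subseteq D$, since boxes are closed under mixing. We pass from random sets to unions of $\lambda$ boxes, mix there, and pass back.

### 4.2 The Mixing Lemma

**Lemma 5.** *Let $p'=2\lambda^3p\le1$, and let $G$ and $G'$ be $p$-random and $p'$-random. There is a random union $H$ of $\lambda$ boxes such that, for every set $B$ of cells,*

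$$\Pr[G\text{ meets }B]-\tfrac1n\le\Pr[H\text{ meets }B]\le\Pr[G'\text{ meets }B]+\tfrac1n.$$

*Proof.* For $0\le\ell<\lambda$, put each variable in $U_\ell$ with probability $1-(1-p)^{2^{\ell+1}}$, and each value in $V_\ell$ with probability $\min(1,\lambda2^{-\ell})$. Make all choices independently, and let $H=\bigcup_\ell U_\ell\times V_\ell$.

Say that a variable has level $\ell$ if it occurs in at least $2^\ell$ and fewer than $2^{\ell+1}$ cells of $B$. With probability at least $1-(1-p)^{|B|}$, some variable belongs to the set $U_\ell$ of its own level. Given the sets $U_\ell$, fix such a variable. Then $V_\ell$ misses all its values in $B$ with probability at most $e^{-\lambda}\le1/n$. This proves the first inequality.

A given cell lies in $H$ with probability at most $2\lambda^2p$. So $H$ meets $B$ with probability at most $y=\min(1,2\lambda^2p|B|)$. The set $G'$ meets $B$ with probability at least $1-e^{-\lambda y}\ge y(1-e^{-\lambda})\ge y-1/n$. $\square$

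Call a sequence $(\omega_0,\dots,\omega_a)$ of cells *marked* if $a<\lambda$, its variables are distinct, and $\omega_0=(x_i,i)$ for some $i$.

**Lemma 6.** *Let $(W_u)$ be sets of marked sequences, those in $W_u$ having length $a_u+1$, and let $L=\sum_u\lambda^{a_u}$. Let $G_0$ be $p_0$-random and $G_1,\dots,G_{\lambda-1}$ be $p$-random, all independent. Suppose that they cover a member of $\bigcup W_u$ with probability at least $1/\lambda$, and that $Lp_0^2\le p$.*

*Let $\psi$ be a random assignment whose variables are independent and take each value occurring in the sequences with probability at least $\lambda^8p$. Then, with probability at least $1-4^{-\lambda^2}$, $\psi$ contains a mix of two members of some $W_u$.*

*Proof.* Replace $G_1,\dots,G_{\lambda-1}$ by independent copies $H_1,\dots,H_{\lambda-1}$ of the set in Lemma 5. By Lemma 1, applied to disjoint copies of $X\times D$, the covering probability remains at least $1/\lambda-\lambda/n\ge3/(4\lambda)$.

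Let $K$ count the indices $i$ for which some sequence starting with $(x_i,i)$ has $\omega_j\in H_j$ for all $j\ge1$. Given the $H_j$, the covering probability is at most $Kp_0$. Hence $Kp_0\ge1/(4\lambda)$ with probability at least $1/(2\lambda)$.

Suppose this happens. For each of the $K$ indices, choose such a sequence, a set $W_u$ containing it, and for each $j\geq1$ a box of $H_j$ containing $\omega_j$. Group the indices by $u$ and the chosen boxes. There are at most $L$ groups. By Cauchy–Schwarz, the number of ordered pairs $(i,i')$ in a common group is at least

$$K^2/L\ge1/(16\lambda^2p).$$

Each pair gives a mix that starts with $(x_i,i')$ and has its other cells in the corresponding $H_j$. An independent $p'$-random set $G'_0$, where $p'=2\lambda^3p$, contains one of these starting cells with probability at least $1-e^{-\lambda/8}\ge3/4$.

Thus $(G'_0,H_1,\dots,H_{\lambda-1})$ covers a mix with probability at least $3/(8\lambda)$. By Lemmas 1 and 5 again, $\lambda$ independent $p'$-random sets cover a mix with probability at least $1/(3\lambda)$.

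Repeat this experiment $5\lambda^3$ times and take the union of all the sets. It fails to contain a mix with probability at most $e^{-5\lambda^2/3}\le4^{-\lambda^2}$. It is a $p''$-random set with $p''\le10\lambda^7p\le\lambda^8p$.

Finally, compare this set with $\psi$ using Lemma 1, with one ground set per variable, restricted to the values that occur in the sequences. For a set $B$ of such cells on one variable, the random set meets $B$ with probability at most $|B|\lambda^8p$, and $\psi$ does so with at least that probability. Mixes have distinct variables, so the lemma applies with $\delta=0$. $\square$

### 4.3 The Sparse Source

*Proof of Proposition 1.* Let $\beta$ be the probability of rejecting a negative example. If $\beta\le2/\lambda$, we are done. Otherwise, we show that a positive example is accepted with probability at most $2/\lambda$.

For this proof, omit the variables with value $0$ from witnesses, and label their positions $\star$ in the type. Then (4) holds provided that $\psi$ also gives $0$ to the omitted variables of $S$. Let $W_u$ be the set of all witnesses of type $u$.

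Read a type from left to right. Each position carries $\star$, $0$, a previously used label, or the next new label, and only the last case adds a factor $\lambda$ to $\lambda^{a_u}$. Therefore $L\le k(r+2+\lambda)^r\le k(3\lambda)^r$. With $p_0=1/n$ and $p=2\lambda^{-11}/n$, we have $Lp_0^2\le p$.

We now check the covering hypothesis of Lemma 6. Fix $i$ and let $\phi\sim\mu_{\lambda^{-11}}$. If $\phi^i$ is rejected, then $\phi$ contains the cells $\omega_1,\dots,\omega_a$ of a witness starting with $(x_i,i)$. For each variable $x$, consider the triples $(x,v,j)$ with $v\ne0$ and $1\le j<\lambda$, and put

$$Y_x=\{(x,v,j):\phi(x)=v\},\qquad Y'_x=\{(x,v,j):(x,v)\in G_j\}.$$

If a set $B$ of these triples involves $t$ distinct values, then $Y_x$ meets it with probability $tp/2$. Since $tp\le1$, $Y'_x$ meets it with probability at least $1-(1-p)^t\ge tp/2$.

Let $K$ count the indices $i$ that have a witness with $\omega_j\in G_j$ for all $j\ge1$. Lemma 1, summed over $i$, gives $\mathbb EK\ge\beta n$. The set $G_0$ contains one of the $K$ starting cells with probability at least $K/(2n)$. So the covering probability is at least $\beta/2>1/\lambda$.

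As $\lambda^8p\le\lambda^{-2}/n$, Lemma 6 shows that $\psi\sim\mu_{\lambda^{-2}}$ contains a mix with probability at least $1-4^{-\lambda^2}$.

It remains to handle the omitted variables. Order the mixes, and for each mix $f$ fix a scope $S$ from which its variables arise. Let $A_f$ be the event that $f$ is the first mix contained in $\psi$. An omitted variable $y$ of $S$ does not occur in $f$, and no mix uses the value $0$. Resetting $y$ to $0$ therefore preserves $A_f$, which gives $\Pr[\psi(y)\ne0\mid A_f]\le\lambda^{-2}$.

By (4), $\psi$ is accepted with probability at most $4^{-\lambda^2}+r\lambda^{-2}$. It is a solution of $T_n$ with probability at least $1-\lambda^{-2}$. Conditioned on being a solution, it is thus accepted with probability at most $2/\lambda$. $\square$

### 4.4 Uniform Assignments

Lemma 6 increases the density of cells by a factor $\lambda^8$. The sparse source leaves room for this increase, but the uniform distribution does not. We create room by fixing the cells that witnesses use unusually often, as in the sunflower argument of Alweiss *et al.* [2021]. The first step adapts the closure operation of Rossman [2014].

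*Proof of Proposition 2.* Call a partial assignment $z$ on at most $r$ variables *doomed* if a uniform extension of $z$ is accepted with probability at most $4^{-\lambda^2}$. The probability that $\phi$ is accepted and contains a doomed partial assignment is at most $(n+1)^r4^{-\lambda^2}\le1/n$. Call $\phi$ *good* if it is accepted and contains none.

For each good $\phi$ and each $i$ with $\phi^i$ rejected, choose one violated constraint and take its witness, with no variable omitted. The scope contains $x_i$, so $a\le r-1$ and there are at most $kr^r$ types.

Fix a type. For $\omega$ starting with $(x_i,i)$, let $P(\omega)$ be the probability that $\phi$ is good and the witness chosen for $(\phi,i)$ is $\omega$, with this type. Let $M=\sum_\omega P(\omega)$. We claim that

$$M<\lambda^{10r-4}\sqrt n.\tag{5}$$

This suffices, since the probability in the statement is then at most

$$\frac1n+\frac{kr^r\lambda^{10r-4}}{\sqrt n}\le\frac{k\lambda^{11r}}{\sqrt n}.$$

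Suppose that (5) fails, and put $w=\lambda^9$. For a sequence $z$ of cells indexed by a set $J$, let $P(z)$ be the sum of $P(\omega)$ over all $\omega$ with $\omega_J=z$. Choose $J\subseteq\{1,\dots,a\}$ and $z$ to maximize $P(z)(wd)^{|J|}$. Comparison with $J=\emptyset$ gives $P(z)\ge M(wd)^{-|J|}$.

Let $I=\{0,\dots,a\}\setminus J$. Let $\nu$ be the distribution of $\omega_I$ when $\omega$ is drawn proportionally to $P$ subject to $\omega_J=z$. For $Y\subseteq I\setminus\{0\}$, maximality gives

$$\nu(\omega_Y=y)\le(wd)^{-|Y|}.$$

If we also fix $\omega_0$, the events measured by the various $P(\omega)$ are disjoint, because only one witness was chosen for each $(\phi,i)$. All of them require $\phi$ to contain $z$ and $y$. Hence

$$\nu(\omega_0=c,\ \omega_Y=y)\le\frac{d^{-|J|-|Y|}}{P(z)}\le\frac{w^a}{M}(wd)^{-|Y|}.$$

Take $p_0=\lambda w^a/M$ and $p=\lambda/(wd)=1/(\lambda^8d)$. The failure of (5) gives $M^2\ge\lambda^{19a+10}d$, that is, $\lambda^ap_0^2\le p$. In particular $p_0\le1$. By Lemma 2, the support of $\nu$ has covering probability at least $(1+1/\lambda)^{-\lambda}\ge1/\lambda$.

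Apply Lemma 6 to this support, renumbering its indices. A uniform assignment contains a mix with probability at least $1-4^{-\lambda^2}$. These mixes avoid the variables of $z$, so the same holds for a uniform extension of $z$. Together with $z$, such a mix forms a mix of two complete witnesses, and (4) applies.

Thus $z$ is doomed. But $P(z)>0$, so $z$ is contained in a good assignment, a contradiction. $\square$

## 5 Further Results

### 5.1 Other Preference Orders

A *preference order* is a total order $\preceq$ on pairs of positive integers, independent of the instance, with $(k,r)\preceq(k',r')$ whenever $k\le k'$ and $r\le r'$. Its learner returns a consistent $(k,r)$-network for the least possible pair. Call the order *arity-first* if for every $s$ there is a $\rho$ such that $(k,s)\prec(1,\rho)$ for all $k$.

**Theorem 2.** *Let $\preceq$ be a preference order.*

*(a) If it is arity-first, then for every $s$ there is a $c$ such that, for every target of arity at most $s$ and every source, an $(n|D|)^c$-sample gives accuracy $1-o(1)$ with high probability.*

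*(b) Otherwise, there are an $s$ and targets of arity $s$, with $n+1$ values and diverse sources, on which samples of any polynomial size give accuracy at most $1-1/(2s)+o(1)$ with high probability.*

*Proof.* (a) The returned pair precedes $(1,\rho)$, so its arity is less than $\rho$. There are at most $2^{(n|D|)^\rho}$ inequivalent networks of such arity. Apply (1) with $c=\rho+2$.

(b) There is an $s$ such that every $\rho$ has a $k_\rho$ with $(1,\rho)\preceq(k_\rho,s)$. Call $i$ a *fixed point* of $\phi$ if $\phi(x_i)=i$. Over $\{0,\dots,n\}$, let the target forbid every set of $s$ fixed points. Positive and negative examples are uniform among assignments with exactly $s-1$ and exactly $s$ fixed points, respectively. Both conditions have probability bounded away from zero, so (2) holds.

By (3), a sample of polynomial size is with high probability consistent with a $(1,\rho)$-network for a constant $\rho$. The output then satisfies $(k,r)\preceq(1,\rho)\preceq(k_\rho,s)$. So $r\le\rho$, and either $k\le k_\rho$ or $r<s$.

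Draw a positive example $\phi$ and a uniform index $i$ that is not a fixed point. Then $\phi^i$ is a uniform negative example, and given $\phi^i$, the index $i$ is uniform among its fixed points. The pair $(\phi,i)$ is a uniform pair conditioned on an event of constant probability. If $k\le k_\rho$, Proposition 2 therefore bounds the accuracy by $1/2+o(1)$.

If $r<s$, let $\beta$ be the probability of rejecting $\phi^i$. Given a rejected $\phi^i$, a fixed violated constraint avoids $x_i$ with probability at least $1/s$. So $\phi$ is rejected with probability at least $\beta/s$, and the accuracy is at most $(1-\beta/s+\beta)/2\le1-1/(2s)$. $\square$

A bottom-up enumeration reaches every pair only if each pair has finitely many predecessors. Every such order falls under (b) with $s=1$. This includes all orders given by a monotone real cost that tends to infinity with $k+r$.

### 5.2 Analysis of the $n$-Queens Problem

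Here $x_i$ is the row of the queen in column $i$, and the constraints are $|x_i-x_j|\notin\{0,|i-j|\}$ for $i<j$. We use the completion theorem of Glock *et al.* [2022, Theorem 1.2]: for large $n$, every placement of at most $n/60$ mutually non-attacking queens extends to a solution. The lower bound uses the standard rank method (see [Babai and Frankl, 1992]).

**Theorem 3.** *The least value of $k+r^2$ over networks equivalent to $n$-Queens is $(1+o(1))\Lambda^2$, and one relation of arity $(1+o(1))\Lambda$ suffices. Every training set for $n$-Queens on which MINLANG returns an equivalent network has at least $n^{(1-o(1))\Lambda}$ positive examples.*

*Proof.* Apply Lemma 3 to the $n-1$ binary relations, with $b=\lceil\ln n/(\ln\ln n)^2\rceil$ and $h=\lceil\ln n/\ln b\rceil$. Also forbid every tuple whose first two entries are equal, which rejects all non-permutations. This gives an equivalent network with one relation of arity $(1+o(1))\Lambda$.

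We next show that every equivalent $(k,r)$-network with $r\le n/60$ satisfies

$$n-1\le kr^2(3r)^r.\tag{6}$$

For $1\le\delta<n$, complete the queen $(1+\delta,1+\delta)$ to a solution on rows and columns $2,\dots,n$, and add a queen at $(1,1)$. The resulting permutation has exactly one attacking pair, at distance $\delta$. Choose a constraint $\langle R,S\rangle$ that it violates. By the completion theorem, $S$ contains both attacking queens.

List the distinct columns of $S$ in order of first occurrence as $y^\delta=(y_1,\dots,y_a)$, and let $t^\delta$ list their rows. Group the values of $\delta$ by $R$, the pattern of repetitions in $S$, and the pair $e\subseteq\{1,\dots,a\}$ that indexes the attacking queens. For one group, let

$$Q(y,t)=\prod_{j<l,\ \{j,l\}\ne e}\big((y_j-y_l)^2-(t_j-t_l)^2\big).$$

Then $Q(y^\delta,t^\delta)\ne0$. For $\delta\ne\delta'$ in the group, the queens with columns $y^\delta$ and rows $t^{\delta'}$ violate a constraint, so they cannot be completed. Their rows and columns are distinct, so two of them share a diagonal. These are not the pair $e$, whose column distance is $\delta$ and row distance is $\delta'$. Hence $Q(y^\delta,t^{\delta'})=0$.

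The polynomials $Q(\cdot,t^\delta)$ are therefore linearly independent. Their degree in each variable is less than $2r$, so the group has at most $(2r)^a$ members. A scope of length $r'\le r$ has at most $\binom{r'}a r^{r'-a}$ patterns with $a$ distinct variables. Summing over $a$, $e$ and $R$ gives (6).

If $k+r^2\le2\Lambda^2$, then (6) forces $r\ge(1-o(1))\Lambda$. This proves the first statement.

Finally, fix $0<\varepsilon<1$ and suppose that $|E^+|\le n^{(1-\varepsilon)\Lambda}$. Use disequality constraints to reject the negative examples that are not permutations. Apply Lemma 4 to the remaining examples with $b=\lfloor n/2\rfloor$. This gives a consistent network with two relations and arity at most $(1-\varepsilon+o(1))\Lambda$. It costs less than every equivalent network, so MINLANG returns none of them. $\square$

For comparison, at most $n^4$ well-chosen solutions determine the minimal binary network of $n$-Queens [Montanari, 1974]. One solution for each extendable pair of queens is enough.

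## 6 Conclusion

We have shown that minimizing $k+r^2$ can require quasi-polynomially many examples, and we have determined the exponent for unary targets with at most $n+1$ values and diverse sources. The reason is that one more unit of arity lets a relation memorize about $n$ times as many examples. On $T_n$, the same unit replaces only a polylogarithmic factor in the number of relations. An arity-first order avoids the problem.

Our bounds are asymptotic and do not contradict the good results reported on small benchmarks. Two questions remain open. For the standard source, the constant in the exponent lies between $1/23$ and $1$. If scopes may not repeat variables, our lower bounds still hold, but we have no matching upper bound.
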